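# The Measurement Cost of Dynamic Group Sparsity Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal on a grid of $n$ sites, whose $k$ nonzero entries form $q$ connected clusters, can be recovered from $O(k+q\log(n/q))$ Gaussian measurements. The dynamic group sparsity (DGS) algorithm of Huang, Huang and Metaxas was proposed for this task. It ranks each entry by its own energy plus the weighted energy of its neighbors. We determine how many measurements this rule needs on a periodic $d$-dimensional grid, when the sparsity, window size, pruning size and iteration count are at most a small power of $n$.

With the best neighbor number, common neighbor weight, cubic block size and pruning size, the answer is $\Theta(k(\log n)^{1-1/d}+q\log n)$. The rule thus attains the counting bound in one dimension, but loses a factor of up to $\sqrt{\log n}$ on images. For fixed neighborhoods, we find the sharp threshold on thick clusters of equal magnitudes when $k=n^{o(1)}$. For $k\ge\log n$, we also show that the best nonlinear scores on windows of side $R$ need $\Theta(k+(q+k/R)\log n)$ measurements.

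## 1. Introduction

Compressive sensing recovers a signal $x\in\mathbb R^n$ from $m\ll n$ linear measurements

$$y=\Phi x+e, \tag{1}$$

where $\Phi$ is a random matrix and $e$ is noise. If $x$ has $k$ nonzero entries, subspace pursuit (SP) [4] and CoSaMP [15] succeed with $O(k\log(n/k))$ Gaussian measurements. Huang, Huang and Metaxas [10] considered signals whose nonzero entries form $q$ clusters of unknown shape and position. They showed that a restricted isometry property (RIP) holds for this model with

$$m=O(k+q\log(n/q)). \tag{2}$$

To exploit this, their DGS algorithm changes the pruning steps of SP, so that an entry is ranked by its square plus $w^2$ times the squares of its $\tau$ neighbors. Similar scores appear in social sparsity [12].

Other algorithms are known to attain (2). Model-based recovery [2] uses an exact projection onto the model, which dynamic programming provides in one dimension [3]. Hegde, Indyk and Schmidt [9] handle graphs with approximate projections based on Steiner forests; see also [11] for a coding approach. DGS pruning is not such a projection, so these guarantees do not apply to it. We know of no earlier analysis of the number of measurements it needs.

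The closest results on thresholds concern other problems. For unstructured signals, the Lasso has a support recovery threshold near $2k\log n$ [16], one round of correlation screening works at the same order [7], and an overlap gap gives evidence of hardness below that order [8]. Scan statistics have been analyzed for clusters observed directly in noise [1]. None of these results controls an iterative algorithm that pools energy over neighborhoods and may discard its mistakes.

In this paper, we ask whether any tuning of DGS pruning attains (2), and if not, what the best tuning attains. The table gives the answers for Gaussian measurements on a periodic $d$-dimensional grid. The sparsity, window size, number of selected columns and iteration count are at most small powers of $n$, and are $n^{o(1)}$ in the second row.

| Pruning rule | Signals | Measurements needed |
|---|---|---|
| Best DGS tuning, with a common weight and cubic blocks | all clustered signals | $\Theta(k(\log n)^{1-1/d}+q\log n)$ |
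| DGS with fixed $\tau$ and $w\le1$ | thick $\pm1$ clusters, $k\to\infty$ | $(2+o(1))\,k\log n/(1+\tau w^2)$ |
| Best scores on windows of side $R$ | all clustered signals, $k\ge\log n$ | $\Theta(k+(q+k/R)\log n)$ |

The lower bound in the first row is our main result. Its exponent reflects the fact that a window of side $R$ collects signal from only $R$ sites of a thin cluster, but interference from $R^d$ sites. The best compromise is $R^d\approx\log n$. For $d\ge2$, we prove that below the resulting bound the algorithm never selects a single correct site of a suitable signal.

Section 2 states the algorithm and the tools we use. Section 3 proves the main result. Section 4 treats fixed neighborhoods, large neighborhoods and nonlinear scores, and Section 5 concludes.

## 2. Theory Review

The sites form the torus $(\mathbb Z/s\mathbb Z)^d$, where $s$ is a power of two, $n=s^d$ and $d$ is fixed. Each site is adjacent to $2d$ others. The matrix $\Phi$ has independent $N(0,1)$ entries and columns $\phi_i$. We set

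$$L=\log n,\qquad \eta=1/(2000d).$$

Unless stated otherwise, $e=0$ and the positive constants $c,C$ depend only on $d$. "With high probability" means with probability tending to one as $n\to\infty$. Unmarked norms are Euclidean or operator norms.

**Definition:** ($G_{k,q}$-sparse data) *For $1\le q\le k$, a vector is $G_{k,q}$-sparse if its support lies in a set with at most $k$ sites and at most $q$ connected components.*

**Definition:** (DGS pruning) *A tuning consists of:*

- *a set $B$ formed by $0$ and its $\tau$ nearest points of $\mathbb Z^d$ in some $l^p$ norm, $1\le p\le\infty$;*
- *a weight $w\ge0$;*
- *a block side $\ell$, which is a power of two;*
- *a pruning size $K$, which is a multiple of $\ell^d$.*

*The blocks are the dyadic cubes of side $\ell$. For $v\in\mathbb R^n$, the score of a block $Q$ is*

$$z_Q(v)=\sum_{i\in Q}\Big(v_i^2+w^2\sum_{b\in B\setminus\{0\}}v_{i+b}^2\Big). \tag{3}$$

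*The set $\Pi(v)$ is the union of the $K/\ell^d$ blocks of highest score, with ties broken in a fixed order. The range of the tuning is $R=\ell+2r$, where $r=\max_{b\in B}\|b\|_\infty$.*

This is the single-task rule of [10], with cubic blocks and a common weight. The defaults there are $\ell=1$, $K=k$, $w=1/2$ and the $2d$ adjacent sites. Since $B$ contains every $b$ with $\|b\|_1<r$, we always have $\tau\ge cr^d$.

The five steps of the recovery algorithm are described in words in [10]. We take the last to be the least squares update of SP.

---

**Algorithm 1.** ***DGS recovery***

**Input:** $\Phi$, $y$, a pruning rule $\Pi$, an iteration count $T$

**Initialization:** $\Gamma=\varnothing$, $x^0=0$

**for** $t=1,\dots,T$ **do**

1. $\Omega=\Pi(\Phi^\top(y-\Phi x^{t-1}))$
2. $\Lambda=\Gamma\cup\Omega$
3. $\hat x=\Phi_\Lambda^\dagger y$
4. $\Gamma=\Pi(\hat x)$
5. $x^t=\Phi_\Gamma^\dagger y$

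**end for** (once the residual is zero, all later iterates equal the current one)

---

We use two standard estimates. The first is the Gaussian singular value bound of [5] combined with a union bound. The second is Lemma 1 of [13].

**Lemma 1:** *Let $\mathcal H$ be a family of sets of at most $h\le m$ sites. With probability at least $1-2|\mathcal H|\exp(-\lambda)$, all singular values of all $\Phi_H$, $H\in\mathcal H$, are within $\sqrt h+\sqrt{2\lambda}$ of $\sqrt m$. In particular, if $0<\delta<1$ and $m\ge C\delta^{-2}(h+\log|\mathcal H|+L)$, then with high probability*

$$\|\Phi_H^\top\Phi_H/m-I\|\le\delta\quad\text{for all }H\in\mathcal H. \tag{4}$$

**Lemma 2:** *Let $Z=\sum_bV_bg_b^2$, where $V_b\ge0$ and the $g_b$ are independent standard Gaussians. For $\lambda>0$,*

$$\mathbb P\big(Z>\|V\|_1+2\sqrt\lambda\|V\|_2+2\lambda\|V\|_\infty\big)\le\exp(-\lambda).$$

## 3. The Cost of DGS Pruning

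After the first iteration, the residual depends on every column of $\Phi$ through the ranking. We remove this dependence by following a run in which the sites near the support are not allowed to compete. The argument combines two familiar ideas: leave-out sequences, as in [14], and comparison with a null model, as in [6].

### 3.1. Local Pursuits

A *window* is a translate of $\{0,\dots,R-1\}^d$.

**Definition:** (local pursuit) *A local pursuit of range $R$ is given $y$ and accesses $\Phi$ through two operations.*

- *A **read** names a site and receives its column.*
- *A **scan** names a family of windows and, for each, a score that is a function of its columns. It receives the window of highest score, with ties broken in a fixed order, together with its columns.*

*Each operation may depend in any measurable way on $y$ and on the earlier answers. The output vanishes outside the received sites. The pursuit has budget $N$ if it receives at most $N$ columns, counted with repetition, whatever the answers are.*

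**Definition:** (filter pursuit) *A filter pursuit is a local pursuit with a fixed nonzero filter $V\ge0$ on $\{0,\dots,R-1\}^d$ and a fixed family $\mathcal W$ of windows covering the torus. Each scan ranges over $\mathcal W$, possibly without some previously received windows. It chooses a unit vector $u$ and gives the window at $i$ the score $\sum_bV_b\langle\phi_{i+b},u\rangle^2$.*

Algorithm 1 with DGS pruning is a filter pursuit. Step 1 consists of $K/\ell^d$ scans, with $u$ the normalized residual, and step 5 needs $K$ reads. Thus $N\le2TKR^d$. Up to translation, the filter is

$$V=\mathbf 1_Q+w^2\,\mathbf 1_Q*\mathbf 1_{B\setminus\{0\}},\qquad Q=\{0,\dots,\ell-1\}^d. \tag{5}$$

Fix a signal with support $S$ of size $k$. Since a pursuit may rescale $y$, we can assume that the signal has unit norm. We *place it at random* by translating it by a uniform site $U$, independent of $\Phi$. In the *planted model*, $y$ is the measurement of the translated signal. In the *null model*, $y\sim N(0,I_m)$ is independent of $(\Phi,U)$. A run *hits* a set if it receives a column from that set.

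For $F\supseteq S$, the *shadow run* executes the pursuit after deleting from each scan all windows that meet $F+U$. It aborts if a read names a site of $F+U$ or if a scan has no window left. It is determined by $U$, $y$ and the columns outside $F+U$, which we call the *shadow data*.

**Lemma 3:** *In either model, the real run hits $F+U$ if and only if the shadow run aborts or, in one of its scans, a deleted window outranks the winner. In the null model this event has probability at most $N|F|/n$.*

**Proof:** The two runs agree until the first operation at which one of these events occurs, and at that operation the real run hits $F+U$. If there is no such operation, they agree throughout and neither hits $F+U$. In the null model the received sites are independent of $U$, and each lies in $F+U$ with probability $|F|/n$. ∎

**Lemma 4:** *Consider a filter pursuit of budget $N$ and a unit vector $x$ with $k$ nonzero entries. Let $Z$ be as in Lemma 2, let $\lambda>0$, and put*

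$$\kappa=\max_i\sum_bV_bx_{i+b}^2,\qquad M=k(2R)^d,$$

$$\theta=\|V\|_1+2\sqrt\lambda\|V\|_2+\Big(\sqrt{m\kappa}+3\sqrt{2\lambda\|V\|_\infty}\Big)^2.$$

*If $x$ is placed at random, the pursuit hits its support with probability at most*

$$\frac{2NM}{n\,\mathbb P(Z>\theta)}+6NM\exp(-\lambda). \tag{6}$$

**Proof:** Let $F$ be the union of the windows that meet $S$. Both $|F|$ and the number of these windows are at most $M$. From now on $x$ denotes the translated signal.

Take $U$, a standard Gaussian matrix $G$ and a standard Gaussian vector $y$, all independent, and set

$$\Phi=G+(y-Gx)x^\top. \tag{7}$$

Given $U$, the matrix $\Phi$ is standard Gaussian and $\Phi x=y$. So $(\Phi,y)$ follows the planted model and $(G,y)$ follows the null model. The matrices agree outside $S+U$ and therefore have the same shadow run. Given the shadow data, the columns of $G$ in $F+U$ are independent standard Gaussians.

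We first show that the shadow winners have high scores. Let $\mathcal B$ be the event that the shadow run aborts or that one of its scans is won with a score at most $\theta$. Some window of $\mathcal W$ meets $S+U$. It lies in $F+U$, and it is a deleted candidate in every shadow scan. Given the shadow data, its score under $G$ in the first scan won with score at most $\theta$ has the law of $Z$. On $\mathcal B$, the null run therefore hits $F+U$ with conditional probability at least $\mathbb P(Z>\theta)$. By Lemma 3,

$$\mathbb P(\mathcal B)\,\mathbb P(Z>\theta)\le NM/n.$$

Exclude $\mathcal B$ and the event that the null run hits $F+U$. Together they cost at most the first term of (6). A deleted window that avoids $S+U$ has the same scores under $\Phi$ and $G$, so it now never outranks a shadow winner. The planted run can thus hit $F+U$ only if, in some shadow scan, a window meeting $S+U$ has score above $\theta$ under $\Phi$.

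There are at most $NM$ such pairs of a scan and a window. Fix one, with direction $u$ and position $i$, and let $\gamma=G^\top u$. Given the shadow data, the entries of $\gamma$ in $F+U$ are independent standard Gaussians. By (7),

$$\langle\phi_j,u\rangle=\gamma_j+\beta x_j,\qquad\beta=\langle y,u\rangle-\langle\gamma,x\rangle.$$

Except with probability $6\exp(-\lambda)$, the sum $\sum_bV_b\gamma_{i+b}^2$ obeys the bound of Lemma 2, and

$$\|y\|\le\sqrt m+\sqrt{2\lambda},\qquad|\langle\gamma,x\rangle|\le\sqrt{2\lambda},\qquad\Big|\sum_bV_bx_{i+b}\gamma_{i+b}\Big|\le\sqrt{2\lambda\|V\|_\infty\kappa}.$$

Expanding the square, the score is then at most

$$\|V\|_1+2\sqrt\lambda\|V\|_2+\Big(|\beta|\sqrt\kappa+\sqrt{2\lambda\|V\|_\infty}\Big)^2.$$

This is at most $\theta$, because $|\beta|\le\sqrt m+2\sqrt{2\lambda}$ and $\kappa\le\|V\|_\infty$. ∎

### 3.2. A Lower Bound for Every Tuning

To use Lemma 4, we need to know how large the scores of irrelevant windows can be. Their excess over the mean has the scale

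$$\sigma(V)=\sqrt L\,\|V\|_2+L\|V\|_\infty.$$

Estimates like the following are known [17]. We include a proof with the constants we need.

**Lemma 5:** *For large $n$ and every nonzero $V\ge0$, we have $\mathbb P(Z\ge\|V\|_1+\sigma(V)/4)\ge n^{-2/3}$.*

**Proof:** Suppose first that $\|V\|_2\le\sqrt L\|V\|_\infty$. The term of largest weight has $g_b^2\ge L$ with probability $n^{-1/2-o(1)}$. Independently, by Chebyshev's inequality, the sum of the others is at least its mean minus $2\|V\|_2$ with probability at least $1/2$. On both events,

$$Z-\|V\|_1\ge(L-1-2\sqrt L)\|V\|_\infty\ge\sigma(V)/4.$$

Otherwise, put $a=\sqrt L/\|V\|_2$ and change the variance of $g_b$ to $1+aV_b\le2$. Under the new law, $Z$ has mean $\|V\|_1+\sqrt L\|V\|_2$ and variance at most $8\|V\|_2^2$. Since $\sigma(V)/4\le\sqrt L\|V\|_2/2$, the event in the lemma has new probability at least $1/2$.

The relative entropy of the new law with respect to the old is

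$$\tfrac12\sum_b\big(aV_b-\log(1+aV_b)\big)\le L/4.$$

By data processing, the old probability $p$ satisfies $\frac12\log(1/p)-\log2\le L/4$. Hence $p\ge n^{-1/2}/4$. ∎

One signal defeats all tunings. A *dashed line* is a vector with entries $\pm1$ on $q$ segments of one coordinate line and zero elsewhere. The segments have lengths $\lfloor k/q\rfloor$ or $\lceil k/q\rceil$, summing to $k$, and are separated by gaps of at least $n^{2\eta}$ sites. For $k\le n^\eta$ and large $n$, it fits on the torus.

**Theorem 1:** *Let $k\le n^\eta$, and let $x$ be a dashed line placed at random. Fix any tuning and iteration count with $K,R^d,T\le n^{2\eta}$. If*

$$m\le c\big(k(\log n)^{1-1/d}+q\log n\big), \tag{8}$$

*then with high probability no iterate of Algorithm 1 equals $x$. If $d\ge2$, then with high probability every iterate vanishes on the whole support of $x$.*

**Proof:** Write $\sigma=\sigma(V)$, and apply Lemma 4 to $x/\sqrt k$ with $\lambda=L/200$. Then

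$$\theta-\|V\|_1\le2\sqrt\lambda\|V\|_2+36\lambda\|V\|_\infty+2m\kappa\le0.18\,\sigma+2m\kappa.$$

Also $NM\le2^{d+1}n^{9\eta}=o(n^{1/200})$. By Lemma 5, the bound (6) tends to zero whenever

$$m\kappa\le\sigma/40. \tag{9}$$

We bound $\kappa$ in two ways. A window meets at most one segment, so

$$\kappa\le\frac{\lceil k/q\rceil}{k}\|V\|_\infty\le\frac{2\sigma}{qL}. \tag{10}$$

For the second bound, let $d\ge2$. Say that $W\ge0$ is a *plateau of side $\rho$* if it is supported in a cube of side $\rho$ and $\|W\|_1\ge c_1\rho^d\|W\|_\infty$, where $c_1$ is a small constant depending on $d$. The first term of (5) is a plateau of side $\ell$. The second has sum $w^2\ell^d\tau$ and maximum at most $w^2\min(\ell^d,\tau)$. Since $\max(\ell^d,\tau)\ge c_1R^d$, it is a plateau of side $R$.

For a plateau, Cauchy–Schwarz gives $\|W\|_2\ge c_1\rho^{d/2}\|W\|_\infty$. Hence

$$\sigma(W)\ge c_1\|W\|_\infty\big(\sqrt L\,\rho^{d/2}+L\big)\ge c_1\rho\|W\|_\infty\,L^{1-1/d}.$$

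The last step uses the term $L$ if $\rho\le L^{1/d}$. Otherwise it uses the other term and $d\ge2$.

The sum of $W$ along a coordinate line is at most $\rho\|W\|_\infty$, and $\sigma(W)\le\sigma(V)$ if $W\le V$. Adding the two terms of (5) gives

$$\kappa\le\frac{2\sigma}{c_1kL^{1-1/d}}. \tag{11}$$

For small $c$, inequalities (8), (10) and (11) imply (9). This settles $d\ge2$.

Let $d=1$. If $qL\ge k$, then (8) and (10) already imply (9). Otherwise $m<k$. An iterate equal to $x$ would then require $|\Gamma|>m$, with $x_\Gamma$ in the row space of $\Phi_\Gamma$. For each of the finitely many $\Gamma$ containing the support, this has probability zero. ∎

For $d\ge2$, the proof uses only the filter and the budget. Within the same limits on $K$, $R$ and $T$, it therefore covers any halting rule based on the residuals, the CoSaMP form of step 5, and the AdaDGS algorithm of [10], which increases $K$ during the run.

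### 3.3. A Matching Tuning

We now show that the default neighbors and weight attain (8) once the blocks have about $\log n$ sites. Put

$$J_\ell=\lceil2^d(2k/\ell+q)\rceil.$$

**Lemma 6:** *The support of a $G_{k,q}$-sparse vector meets at most $J_\ell$ dyadic cubes of side $\ell$.*

**Proof:** A component with $k'$ sites is covered by a walk with fewer than $2k'$ vertices, obtained by traversing a spanning tree. Cut the walk into at most $2k'/\ell+1$ pieces of at most $\ell$ vertices. Each piece meets at most $2^d$ cubes. ∎

The next lemma is the usual analysis of SP and model-based recovery [2, 4], with an inequality in place of exact projection.

**Lemma 7:** *Let $\mathcal F$ be a family of sets, and let $x$ be $k$-sparse with support $S$ contained in a member of $\mathcal F$. Suppose that for every $v$ we have $\Pi(v)\in\mathcal F$ and*

$$\|v_{S\setminus\Pi(v)}\|\le C_0\|v_{H\setminus S}\|\quad\text{for some }H\in\mathcal F. \tag{12}$$

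*Suppose that (4) holds on all unions of three members of $\mathcal F$, with $\delta=1/(18(1+C_0)^2)$. Then Algorithm 1 satisfies, for every noise $e$,*

$$\|x^t-x\|\le2^{-t}\|x\|+C_1\|e\|/\sqrt m, \tag{13}$$

*where $C_1$ depends only on $C_0$. If $e=0$, then $x^t=x$ for all $t\ge Ck\log(2k)$.*

**Proof:** Divide $\Phi$, $y$ and $e$ by $\sqrt m$. Optimality of least squares gives $\|\Phi(\hat x-x)\|\le\|\Phi x_{S\setminus\Lambda}\|+2\|e\|$. By the RIP,

$$\|\hat x-x\|\le3(\|x_{S\setminus\Lambda}\|+\|e\|). \tag{14}$$

The same bound holds for $x^t$, with $\Gamma$ in place of $\Lambda$.

Let $\Gamma$ be the set at the start of iteration $t$, and put

$$h=x-x^{t-1},\qquad p=\Phi^\top(\Phi h+e),\qquad\xi=\delta\|h\|+2\|e\|.$$

Take $H$ from (12) for $v=p$. On $S\cup\Gamma\cup H$, the vector $p-h$ has norm at most $\xi$. Since $p$ vanishes on $\Gamma$ and $h$ vanishes outside $S\cup\Gamma$, we get $\|p_{H\setminus S}\|\le\xi$. On $S\setminus\Lambda$ we have $h=x$, so

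$$\|x_{S\setminus\Lambda}\|\le\xi+\|p_{S\setminus\Omega}\|\le(1+C_0)\xi.$$

Applying (12) to $\hat x$ gives $\|x_{S\setminus\Pi(\hat x)}\|\le(1+C_0)\|\hat x-x\|$. Using (14) twice,

$$\|x^t-x\|\le9(1+C_0)^2\delta\|h\|+\tfrac12C_1\|e\|=\tfrac12\|h\|+\tfrac12C_1\|e\|.$$

If instead the residual is zero, the RIP gives $\|h\|\le\sqrt2\|e\|$. This proves (13).

Let $e=0$ and $x^t\ne x$, and let $x_i$ be an entry of largest magnitude outside $\Gamma$. By (14), the error is at most $3\sqrt k|x_i|$. After $O(\log2k)$ further halvings it stays below $|x_i|$, so $i$ stays in $\Gamma$. This can happen at most $k$ times. ∎

**Theorem 2:** *Let $k\le n^\eta$. Use the $2d$ adjacent sites as neighbors, any $w\in[0,1]$, the block side $\ell\in[L^{1/d},2L^{1/d})$, and $K=(2d+2)J_\ell\ell^d$. If*

$$m\ge C\big(k(\log n)^{1-1/d}+q\log n\big),$$

*then with high probability (13) holds simultaneously for all $G_{k,q}$-sparse $x$ and all $e$. Without noise, recovery is exact after $O(k\log2k)$ iterations.*

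**Proof:** Let $\mathcal F$ consist of the unions of at most $(2d+1)(2d+2)J_\ell$ blocks. By Lemma 6, the support $S$ meets at most $J_\ell$ blocks, so at most $(2d+1)J_\ell$ block scores involve a site of $S$. Hence $\Pi(v)$ contains $J_\ell$ blocks whose scores involve no site of $S$.

Each of these scores is at least the score, and hence the energy, of any unselected block. Their sum is therefore at least $\|v_{S\setminus\Pi(v)}\|^2$. Each $v_j^2$ has total weight at most $2d+1$ in all the scores. So the same sum is at most $(2d+1)\|v_{H\setminus S}\|^2$, where $H$ is $\Pi(v)$ together with its adjacent blocks. This proves (12) with $C_0=\sqrt{2d+1}$.

A union of three members of $\mathcal F$ has $O(J_\ell L)$ sites, and there are $\exp(O(J_\ell L))$ such unions. Since $J_\ell L=O(kL^{1-1/d}+qL)$, Lemmas 1 and 7 apply. ∎

For large $n$, this tuning and its iteration count lie within the limits of Theorem 1. The two theorems therefore determine the order of the best tuning within those limits.

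## 4. Other Pruning Regimes

This section examines the default parameters and then two ways of going beyond them. We use one identity repeatedly. If $x$ has $k$ nonzero entries, all equal to $\pm1$, then (7), applied to $x/\sqrt k$, gives

$$\frac{\Phi^\top y}{m}=\frac{\|y\|^2}{km}\,x+\frac{\|y\|}{m}\,\gamma, \tag{15}$$

where $\gamma\sim N(0,I-xx^\top/k)$ is independent of $y$. Moreover, $\|y\|^2/(km)\to1$ in probability as $m\to\infty$.

### 4.1. Fixed Neighborhoods

Fix $B$ and $w\in[0,1]$, and take $\ell=1$ and $K=k$. Constants in this subsection may depend on $B$ and $w$.

**Definition:** (thick data) *A sequence of signals with entries $\pm1$ on a support $S$ of size $k$ is thick if all but $o(k)$ sites $i\in S$ satisfy $i+B\subseteq S$, and $z_i(x)>z_j(x)$ whenever $i\in S$ and $j\notin S$.*

For the $2d$ adjacent neighbors, an example is a union of boxes whose shortest side tends to infinity and whose mutual $l^1$ distances are at least three. The scores are then at least $1+dw^2$ on the support and at most $w^2$ off it.

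**Theorem 3:** *Let $k\to\infty$ with $k=n^{o(1)}$, and let $x$ have $k$ nonzero entries, all equal to $\pm1$. Fix $\varepsilon\in(0,1)$ and put*

$$m_0=\frac{2k\log n}{1+\tau w^2}.$$

*(a) If $m\le(1-\varepsilon)m_0$, $T=n^{o(1)}$ and $x$ is placed at random, then with high probability every iterate vanishes on the support.*

*(b) If $m\ge(1+\varepsilon)m_0$ and $x$ is thick, then with high probability $x^t=x$ for all $t\ge2+\log_2k$.*

**Proof:** Put $\Sigma=1+\tau w^2$.

(a) In Lemma 4 we have $\|V\|_\infty=1$, $\kappa\le\Sigma/k$ and $NM=n^{o(1)}$. Take $\lambda=\log(NM)+\sqrt L=o(L)$. Then $\theta\le(2-2\varepsilon+o(1))L$. The central term of $Z$ alone gives $\mathbb P(Z>\theta)\ge n^{-1+\varepsilon-o(1)}$, so (6) tends to zero.

(b) Let $A=\Phi/\sqrt m$. We first claim that, with high probability,

$$c_2\|v\|\le\|Av\|\le C_2\|v\|\quad\text{for all }3k\text{-sparse }v. \tag{16}$$

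The upper bound follows from Lemma 1 with $\lambda=4kL=O(m)$. For a fixed unit vector, the chi-square Chernoff bound gives $\mathbb P(\|Av\|\le2c_2)\le(4c_2)^m$. A $(c_2/C_2)$-net on each support then bounds the failure probability of the lower inequality by

$$n^{3k}(3C_2/c_2)^{3k}(4c_2)^m+o(1).$$

This tends to zero for a small constant $c_2$, because $m\ge2kL/\Sigma$.

*Steps 3 and 4.* By (16) and optimality of least squares, $\|\hat x-x\|^2\le C|S\setminus\Lambda|$. The scores $z_i(x)$ lie in a fixed finite set, so those on $S$ exceed those off $S$ by a fixed margin.

Call $i$ *spoiled* if $|\hat x_j-x_j|>\zeta$ for some $j\in i+B$, where $\zeta$ is a small constant. There are $O(|S\setminus\Lambda|)$ spoiled sites. Under $\hat x$, every unspoiled site of $S$ outranks every unspoiled site outside $S$. Hence one of the sets $S\setminus\Pi(\hat x)$ and $\Pi(\hat x)\setminus S$ consists entirely of spoiled sites. These sets have equal size, so

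$$|S\setminus\Pi(\hat x)|\le C|S\setminus\Lambda|. \tag{17}$$

*The first iteration.* Let $S^\circ=\{i:i+B\subseteq S\}$ and $a_0=|S\setminus S^\circ|=o(k)$. For each $b\in B$ we have $|(S-b)\setminus S|=|S\setminus(S-b)|\le a_0$. So the set $D=S-B$ satisfies $|D\setminus S|\le\tau a_0$.

With high probability, $\max_{j\in S}|\gamma_j|=O(\sqrt{\log k})=o(\sqrt L)$ in (15). Thus all sites of $S^\circ$ have score at least $\Sigma-o(1)$ under $\Phi^\top y/m$. By Lemma 2 with $\lambda=L+\sqrt L$, all sites outside $D$ have score at most

$$(2+o(1))\frac{kL}{m}\le\frac{\Sigma+o(1)}{1+\varepsilon}.$$

Therefore $S^\circ\subseteq\Omega$ or $\Omega\subseteq D$. In both cases $|S\setminus\Omega|\le(\tau+1)a_0$. By (17), the first iteration ends with $|S\setminus\Gamma|\le a_1$, for a deterministic $a_1=o(k)$.

*Later iterations.* By Lemma 1, with high probability (4) holds with some $\delta=o(1)$ on all sets obtained by adding at most $a_1$ sites to $S$. Suppose an iteration starts with $0<a=|S\setminus\Gamma|\le a_1$. Put $h=x-x^{t-1}$ and $p=A^\top Ah$. Then $\|h\|^2\le Ca$ and $\|(p-h)_S\|\le\delta\|h\|$. Since $|h_i|=1$ on $S\setminus\Gamma$, all but $4C\delta^2a$ of these sites have $z_i(p)\ge1/4$.

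By (16), any $k$ entries of $p$ have total energy $O(a)=o(k)$. So only $O(a)$ entries satisfy $p_j^2\ge1/(4\Sigma)$, and fewer than $k$ sites have $z_i(p)\ge1/4$. All such sites are selected, which gives $|S\setminus\Lambda|\le4C\delta^2a$. By (17), the number of missed sites at least halves in each iteration until it is zero. ∎

With the defaults of [10], the threshold on thick data is lower than that of SP, the case $w=0$, by the factor $1+d/2$. For images, the default rule thus halves the number of measurements asymptotically.

### 4.2. Large Neighborhoods

Theorem 2 uses blocks. For signals of equal magnitudes without small clusters, sliding neighborhoods reach the same order.

**Proposition 1:** *Let $r=\lceil L^{1/d}\rceil$ and $k\le n^\eta$. Let $x$ have $k$ nonzero entries, all equal to $\pm1$, and let every component of its support have at least $r$ sites. Take $\ell=w=1$, $B=\{-r,\dots,r\}^d$ and $K=3\cdot8^dkr^{d-1}$. If $m\ge CkL^{1-1/d}$, then $x^1=x$ with high probability.*

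**Proof:** There are at most $k/r$ components. Lemma 6, with a cube side in $[r,2r)$, gives $|S+B|\le K$. Also $K\le m$ for large $C$.

By Lemma 2, with high probability $\|\gamma_{i+B}\|^2=O(L)$ for all $i$. For large $C$, the second term of (15) then has norm at most $\sqrt r/4$ on every set $i+B$. The first term has norm at least $(1-o(1))\sqrt r$ there if $i\in S$, and vanishes there if $i\notin S+B$.

Hence $S\subseteq\Omega$. Almost surely any $K$ columns are independent, so $\hat x=x$. Only sites of $S+B$ have positive score under $x$, so step 4 keeps $S$. ∎

One can also let the neighbor weights decrease with distance.

**Proposition 2:** *Let the weights in (3) be any nonnegative, nonincreasing function of the distance to the neighbor. For $d\ge3$, Theorem 1 still holds. For $d=2$, it holds with (8) replaced by $m\le c\big(k\sqrt{L/\log(2R)}+qL\big)$.*

**Proof:** Only (11) changes. The filter is now $\mathbf 1_Q$ plus a nonnegative combination of the functions $\mathbf 1_Q*\mathbf 1_{B'\setminus\{0\}}$, over nested neighborhoods $B'$. Let $W_j$ be the sum of the terms with range in $(2^{j-1},2^j]$. After decreasing $c_1$, each $W_j$ is a plateau of side $2^j$. By nonnegativity, $\sum_j\|W_j\|_2^2\le\|V\|_2^2$. Cauchy–Schwarz gives

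$$k\kappa\le\sum_j2^j\|W_j\|_\infty\le CL^{1/d}\|V\|_\infty+C\|V\|_2\Big(\sum_{L^{1/d}<2^j<2R}2^{j(2-d)}\Big)^{1/2}.$$

This is $O(\sigma(V)L^{1/d-1})$ for $d\ge3$ and $O(\sigma(V)\sqrt{\log(2R)/L})$ for $d=2$. ∎

### 4.3. Nonlinear Scores

We finally allow arbitrary scores on windows. This separates the cost of a limited window from the cost of adding up the energies in it.

**Theorem 4:** *Let $L\le k\le n^\eta$, let $R$ be a power of two with $R^d\le n^{2\eta}$, and put*

$$m_R=k+(q+k/R)\log n.$$

*(a) If $m\ge Cm_R$, there is a polynomial-time local pursuit of range $R$ and budget $n^{1/10}$ that, with high probability, recovers all $G_{k,q}$-sparse signals exactly.*

*(b) If $m\le cm_R$, every local pursuit of range $R$ and budget $n^{1/10}$ fails with high probability on some $G_{k,q}$-sparse signal.*

**Proof:** (a) We implement a tree-model projection [2] by scans. Define the *cost* of a set as the number of dyadic cubes of side at most $R$ that it meets. Let

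$$K'=J_1+J_2+J_4+\dots+J_R=O(k+q\log2R).$$

Let $\mathcal F$ consist of the sets of cost at most $K'$ that meet at most $J_R$ cubes of side $R$. By Lemma 6, $\mathcal F$ contains every $G_{k,q}$-sparse support.

A member of $\mathcal F$ has at most $K'$ sites. It is described by its cubes of side $R$ and, recursively, by $2^d$ bits for each cube it meets, indicating the children it meets. Hence $|\mathcal F|\le(n+1)^{J_R}2^{2^dK'}=\exp(O(m_R))$.

Let $\Pi(v)$ maximize $\|v_H\|$ over $H\in\mathcal F$. Since $\|v_{\Pi(v)}\|\ge\|v_S\|$, condition (12) holds with $H=\Pi(v)$ and $C_0=1$. Lemmas 1 and 7 give exact recovery in $T=O(k\log2k)$ iterations.

It remains to implement step 1 for the correlation vector $p$. For each $j\le K'$, use $J_R$ scans to receive the best $J_R$ dyadic cubes of side $R$ under the score

$$\psi_j(Q)=\max\{\|p_H\|^2:H\subseteq Q,\ \mathrm{cost}(H)\le j\}.$$

Suppose a maximizer over $\mathcal F$ spends cost $j$ in a cube that was not received. At least one of the $J_R$ cubes received for $\psi_j$ is then unused, and moving that cost there does not decrease the energy. So some maximizer lies in the received cubes.

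The scores and the maximizer are computed in polynomial time by dynamic programming over the dyadic trees. The budget is $O(TK'J_RR^d)$, which is at most $n^{1/10}$ for large $n$.

(b) Suppose first that $(q+k/R)L\le6k$. Then $m<k$ for small $c$. Give $x$ independent Gaussian entries on a fixed segment of length $k$. Conditionally on $(\Phi,y)$, its law has no atoms, so exact recovery has probability zero.

Otherwise $q+k/R>6$, since $k\ge L$. Let $x$ be a normalized dashed line placed at random. Its energy in any window is at most

$$\alpha=\min(2/q,\,R/k)\le\frac{3}{q+k/R}<\frac12.$$

For small $c$ we have $m\alpha\le L/4$.

Use the shadow run with $F=S$. By Lemma 3, the event of hitting $S+U$ is a union of at most $kR^d+1$ events. One is that the shadow run aborts. The others are that $E+U$ is a deleted candidate that outranks a shadow winner, for a given window $E$ meeting $S$. Each has null probability at most $Nk/n$, and the first has the same probability in both models.

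The event for $E$ depends only on the shadow data and on the columns in $H=(E\cap S)+U$. On these variables, the two models differ only in the correlation between corresponding entries of $y$ and $\Phi_Hx_H/\|x_H\|$. This correlation is $\|x_H\|$ in the planted model and zero in the null model.

For a standard Gaussian pair of correlation $\rho$, the likelihood ratio against independence has null second moment $1/(1-\rho^2)$. For our $m$ independent rows, the second moment is thus at most $(1-\alpha)^{-m}\le\exp(2m\alpha)\le n^{1/2}$. By Cauchy–Schwarz, the planted run hits the support with probability at most

$$(kR^d+1)\,n^{1/4}\sqrt{Nk/n}=o(1).$$

In both cases, averaging gives a fixed signal on which the pursuit fails with high probability. ∎

### 4.4. Discussion

Consider an image with one cluster of size $k$, where $\log n\le k\le n^\eta$. The best DGS tuning needs order $k\sqrt{\log n}$ measurements. By Theorem 4, no score does better on windows of side about $\sqrt{\log n}$. On larger windows the two kinds of score separate. The DGS score gains nothing further, whereas a nonlinear score reaches order $k$ at side $\log n$, and windows of that order are necessary.

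The results are asymptotic and concern Gaussian matrices, and we have not optimized $\eta$. They do not conflict with the improvements observed in [10] at moderate sizes. We have not determined whether sliding neighborhoods without blocks attain Theorem 2 for arbitrary amplitudes, or whether the factor $\sqrt{\log(2R)}$ in Proposition 2 can be removed.

## 5. Conclusions

In the sparse regime studied here, the best DGS tuning with a common weight and cubic blocks needs $\Theta(k(\log n)^{1-1/d}+q\log n)$ Gaussian measurements. It attains the counting bound in one dimension. In higher dimensions it misses that bound by an unbounded factor whenever $k/q$ grows faster than $(\log n)^{1/d}$. The default rule saves the constant factor $1+d/2$ over subspace pursuit on thick data. For $k\ge\log n$, the same five steps attain the counting bound when the pruning uses nonlinear scores on windows of logarithmic side.
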